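\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\veps}{\varepsilon}
\newcommand{\sobs}{s_{\rm obs}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{A short proof of the Bernstein--von Mises theorem for\\ approximate confidence distribution computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate confidence distribution computing (ACDC), due to Thornton, Li and Xie, is a likelihood-free method that draws parameters from a data-dependent proposal. Its large sample validity rests on a Bernstein--von Mises theorem for the accepted draws, with and without regression adjustment. The existing proof modifies a long chain of moment expansions of Li and Fearnhead. We give a short, self-contained proof. One lemma shows that a linear pivot is asymptotically normal and independent of the accepted summary statistic. The adjustment is then handled by the fact that least squares is a projection. We need no expansion of the regression matrix and no rate in the local limit theorem. If the summary converges at rate $a_n$ to a twice differentiable limit, the admissible tolerance widens from $o(a_n^{-3/5})$ to $o(a_n^{-1/2})$. We also make explicit some qualifications that the original statement omits, and show by examples that it is false without them.
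\end{abstract}

\section{Introduction}

\subsection{Approximate confidence distribution computing}

Approximate confidence distribution computing (ACDC) was proposed by Thornton, Li and Xie \cite{TLX} to obtain frequentist inference from a model that can be simulated but whose likelihood cannot be evaluated. Its target is a \emph{confidence distribution}, a data-dependent distribution on the parameter space whose quantiles are confidence limits \cite{XS}.

Suppose that data of size $n$ are reduced to a summary $S_n\in\R^d$ with density $f_n(s\mid\theta)$, where $\theta\in\cP\subset\R^p$, and let $\sobs$ be its observed value. The user chooses a kernel $K$, a tolerance $\veps_n>0$ and a proposal $r_n$, which may depend on all of the data. The following steps are then repeated.

\medskip
\noindent\textbf{Algorithm 1 (accept-reject ACDC).}
\begin{enumerate}
\item Draw $\theta$ from $r_n$.
\item Simulate a data set at $\theta$ and compute its summary $s$.
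\item Keep $(\theta,s)$ with probability proportional to $K\{(s-\sobs)/\veps_n\}$.
\end{enumerate}
Given the data, an accepted pair has density proportional to
\begin{equation}\label{eq:joint}
r_n(\theta)\,f_n(s\mid\theta)\,K\{(s-\sobs)/\veps_n\}.
\end{equation}
We take \eqref{eq:joint} as the definition, so that $r_n$ may be improper, and write $\pr^*$ and $E^*$ for this law. The regression adjustment of \cite{BZB} replaces $\theta$ by
\[
\theta^*=\theta-\beta_\veps(s-\sobs),\qquad
(\alpha_\veps,\beta_\veps)=\arg\min_{\alpha,\beta}E^*|\theta-\alpha-\beta(s-\sobs)|^2 .
\]

Let $a_n$ be the rate at which $S_n$ converges. The main large sample result of \cite{TLX} is a Bernstein--von Mises theorem in two parts. It says that the simulation error of a draw and the sampling error of its mean have the same normal limit. Their Theorem~2 asserts this for $\theta$ when $\veps_n=o(a_n^{-1})$, and their Theorem~3 asserts it for $\theta^*$ when $\veps_n=o(a_n^{-3/5})$. The contribution of this paper is a short proof of both parts from a single lemma.

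\subsection{Related work on approximate Bayesian computing (ABC)}

When $r_n$ is a fixed prior, Algorithm 1 is rejection ABC. In that case the theorem is due to Li and Fearnhead \cite{LFreg}, who build on \cite{LFeff}. The proof in \cite{TLX} has seven supplementary lemmas, which adapt lemmas from those two papers, and it ends by following the proofs in \cite{LFreg}. It expands the first and second moments of $(\theta,s)$, on a scale that depends on the limit of $a_n\veps_n$, accurately enough to locate $\beta_\veps$ within $o_p\{(a_n\veps_n)^{-1}\}$. We know of no other proof of the regression-adjusted theorem.

Frazier et al.\ \cite{FMRR} treat unadjusted ABC with the uniform kernel, and obtain asymptotic normality of the posterior mean for $\veps_n=o(a_n^{-1/2})$. Lawless et al.\ \cite{LRRR} allow summaries with different rates. They show that adjusting with a limiting regression matrix replaces $\veps_n$ by $\veps_n^2$ in the contraction rate. Both results anticipate the exponent $1/2$ below, but neither gives the limit law of $\theta^*$.

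Several of our ingredients are known. A linear model with errors independent of the summary is the original motivation for the adjustment \cite{BZB,Blum}. The linear Gaussian approximation is explained informally in \cite{F}, and its product form is used in \cite{LFreg,TLX}. Discarding distant parameters by averaging over the data is a standard device, going back to \cite{Schwartz}.

What we change is the order of the argument. We subtract the linear trend first, and approximate the law of what remains in a weighted $L^1$ norm. A projection inequality and a reflection inequality then replace all of the moment expansions.

\subsection{Notation and outline of topics}

The true parameter $\theta_0$ is the center of an open ball $\cP_0\subset\cP$. The symbols $\pr$, $E$, $O_p$ and $o_p$ refer to the data, generated at $\theta_0$. We write $|\cdot|$ for the Euclidean norm, $\br{y}=1+|y|$, and $\phi$ for the standard normal density in the dimension of its argument. Positive constants $c$, $C$ and $C_k$ do not depend on $n$ and may change from line to line.

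Section~\ref{sec:match} describes the matching condition and an exact special case. Section~\ref{sec:large} states the theorems and compares their conditions with those of \cite{TLX}. Section~\ref{sec:ex} gives the counterexamples, which are not used in the proofs, and Section~\ref{sec:disc} is a brief discussion. The proofs are in the Appendix.

\section{Frequentist guarantees}\label{sec:match}

\subsection{The matching condition}

For the unadjusted and the adjusted draws respectively, put
\begin{align}
V&=a_n(\theta-E^*\theta), & W&=a_n(E^*\theta-\theta_0);\label{eq:raw}\\
V&=a_n(\theta^*-E^*\theta^*), & W&=a_n(E^*\theta^*-\theta_0).\label{eq:adj}
\end{align}
The law of $V$ can be simulated, while confidence statements require the law of $W$. The matching condition of \cite[Condition~1]{TLX} asks that, for a class $\mathfrak B$ of Borel sets,
\begin{equation}\label{eq:match}
\sup_{B\in\mathfrak B}\big|\pr^*(V\in B)-\pr(W\in B)\big|=o_p(1).
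\end{equation}
In \cite{TLX} it is inferred from two limits: $V$ converges to a normal law in total variation, and $W$ converges to the same law in distribution. We prove both limits. They give \eqref{eq:match} for convex sets. For the class of all Borel sets, \eqref{eq:match} can fail (Section~\ref{ex:borel}).

\subsection{An exact finite sample case}

Suppose that $S_n$ is approximately $N\{\mu(\theta),a_n^{-2}A\}$ for $\theta$ near $\theta_0$, and that $\mu$ has derivative $D$ of rank $p$ at $\theta_0$. Put $\cI=D^TA^{-1}D$ and $\beta_0=\cI^{-1}D^TA^{-1}$. Let $\Psi$ denote the law $N(0,\cI^{-1})$ and $\psi$ its density. Define
\[
T_n=a_n\beta_0\{\sobs-\mu(\theta_0)\},\qquad Y=a_n(s-\sobs),\qquad
U=a_n\big[\theta-\theta_0-\beta_0\{s-\mu(\theta_0)\}\big].
\]
Then $T_n$ is fixed given the data, and
\begin{equation}\label{eq:split}
a_n(\theta-\theta_0)=T_n+\beta_0Y+U .
\end{equation}

\noindent\emph{Claim: If $\cP=\R^p$, $\mu$ is affine, $S_n\sim N\{\mu(\theta),a_n^{-2}A\}$ and $r_n\propto1$, then under $\pr^*$ the pivot $U$ has law $\Psi$ and is independent of $Y$.}
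\medskip

Indeed, completing the square writes $f_n(s\mid\theta)$ as $\psi(U)$ times a function of $s$, and the kernel in \eqref{eq:joint} involves only $s$. In this case $\beta_\veps=\beta_0$, and \eqref{eq:adj} becomes $V=U$ and $W=T_n$. Both have law $\Psi$, whatever the tolerance. The general proof shows that the claim remains approximately true and that this is enough.

\section{Large sample theory}\label{sec:large}

\subsection{General conditions}

The first three conditions are weaker forms of the assumptions in \cite{TLX}. Let $a_n\to\infty$, and let $g_n(\cdot\mid\theta)$ be the density of $a_n\{S_n-\mu(\theta)\}$ under $\theta$.

\begin{condition}\label{c:sum}
(i) The map $\mu:\cP\to\R^d$ has a derivative $D$ of rank $p$ at $\theta_0$, and for every $\delta>0$, $\inf_{|\theta-\theta_0|>\delta}|\mu(\theta)-\mu(\theta_0)|>0$.

(ii) As $(n,\theta)\to(\infty,\theta_0)$, $g_n(\cdot\mid\theta)$ converges uniformly to the $N(0,A)$ density, where $A$ is positive definite. The value $\theta=\theta_0$ is included.

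(iii) For every $k\ge0$, $g_n(w\mid\theta)\le C_k\br{w}^{-k}$ for $\theta\in\cP_0$, and $\int\br{w}^kg_n(w\mid\theta)\,dw\le C_k$ for $\theta\in\cP$.
\end{condition}

\begin{condition}\label{c:ker}
The kernel is bounded away from zero near the origin, and $0\le K(v)\le C_k\br{v}^{-k}$ for every $k\geq 0$.
\end{condition}

\begin{condition}\label{c:prop}
The proposal is differentiable on $\cP_0$. For some positive sequence $\tau_n=o(a_n)$, the quantities $\tau_n^p/r_n(\theta_0)$, $\sup_{\cP_0}\tau_n^{-p}r_n$ and $\sup_{\cP_0}\tau_n^{-p-1}|\nabla r_n|$ are $O_p(1)$.
\end{condition}

In \cite{TLX}, $\mu(\theta)$ is written $s(\theta)$. Their Condition~2 gives our Condition~\ref{c:sum}(i), with a covariance $A(\theta)$ that is continuous at $\theta_0$. Near $\theta_0$, their Condition~8 bounds the difference between the standardized density and $\phi$ by $o(a_n^{-2/5})\exp(-c|w|^{\alpha})$ for some $\alpha>0$. This gives (ii) and the local part of (iii). Their Condition~9, as stated in their supplement, bounds $A(\theta)$ and imposes similar tails for the other $\theta$, which gives the rest of (iii). (As printed, that tail bound is placed on the Gaussian approximation, where it is vacuous. We read it as in its source, \cite[Condition~5]{LFreg}.) Their Condition~7 implies our Condition~\ref{c:ker}, and their Conditions~3--6 imply our Condition~\ref{c:prop}.

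The next two conditions are not listed in \cite{TLX}. Section~\ref{sec:ex} shows that neither Condition~\ref{c:mom} nor either part of Condition~\ref{c:tol} can be omitted, even when all of their assumptions hold. The first provides the moments that the statements refer to: $j=1$ for the mean and $j=2$ for least squares.

\begin{condition}\label{c:mom}
There are non-random functions $\pi_n$ and a number $k_0\ge0$ such that $r_n(\theta)/r_n(\theta_0)\le O_p(1)\,\pi_n(\theta)$ uniformly on $\cP$, and
\[
\int_{\cP}\br{\theta}^j\br{\mu(\theta)}^{-k_0}\pi_n(\theta)\,d\theta=O(a_n^{k_0}).
\]
\end{condition}

This holds for a fixed prior with a finite $j$th moment; compare \cite[Condition~3(iii)]{LFeff}. It follows from the assumptions of \cite{TLX} whenever $\cP$ is bounded or $|\mu(\theta)|$ grows at least like a positive power of $|\theta|$, since their global gradient bound allows $\pi_n(\theta)=a_n\br{\theta}$.

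\begin{condition}\label{c:tol}
(i) Either $\veps_n=O(a_n^{-1})$, or there is a $\gamma\in(1,2]$ such that $\veps_n=o(a_n^{-1/\gamma})$ and
\[
\mu(\theta)-\mu(\theta_0)-D(\theta-\theta_0)=O(|\theta-\theta_0|^\gamma)\quad\text{as }\theta\to\theta_0 .
\]

(ii) Either $\tau_n\veps_n=O(1)$, or $r_n$ is a probability density on $\R^p$ with
\[
\sup_{|u|\le1}\int|r_n(\theta+u/a_n)-r_n(\theta)|\,d\theta=o_p(1).
\]
\end{condition}

Condition~\ref{c:tol} is automatic when $\veps_n=O(a_n^{-1})$. Part (i) admits the whole range $\veps_n=o(a_n^{-3/5})$ as soon as $\gamma\ge5/3$, and Section~\ref{ex:smooth} shows that no smaller $\gamma$ will do. In that range the first alternative of (ii) covers every $\tau_n=O(a_n^{3/5})$. The second alternative covers every $\tau_n=o(a_n)$ if $r_n$ is a mixture of translates of $\tau_n^pf(\tau_n\theta)$ for a fixed density $f$, because translation is continuous in $L^1$. This includes kernel density estimates with bandwidth $1/\tau_n$, the type of proposal used in the minibatch scheme of \cite{TLX}.

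\subsection{The Bernstein--von Mises theorem for ACDC}

The next two results are Theorems~2 and~3 of \cite{TLX}.

\begin{thm}\label{thm:raw}
Assume Conditions~\ref{c:sum}--\ref{c:mom} with $j=1$, and let $\veps_n=o(a_n^{-1})$. Then the variables in \eqref{eq:raw} satisfy
\begin{equation}\label{eq:limits}
\sup_{B\ \mathrm{Borel}}\big|\pr^*(V\in B)-\Psi(B)\big|=o_p(1),\qquad
W=T_n+o_p(1)\xrightarrow{\ d\ }N(0,\cI^{-1}).
\end{equation}
\end{thm}

\begin{thm}\label{thm:adj}
Assume Conditions~\ref{c:sum}--\ref{c:tol} with $j=2$. Then the adjusted variables in \eqref{eq:adj} satisfy \eqref{eq:limits}. In particular, one may take $\veps_n=o(a_n^{-3/5})$ if $\gamma\ge5/3$, and $\veps_n=o(a_n^{-1/2})$ if $\mu$ is twice differentiable at $\theta_0$.
\end{thm}

\begin{cor}\label{cor:cd}
Under either theorem, \eqref{eq:match} holds for the class of convex Borel sets, and it holds for all Borel sets if $W$ is replaced by $T_n$. For every non-zero $e\in\R^p$, the simulated law of $e^T\theta$ is an asymptotic confidence distribution:
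\[
\pr^*(e^T\theta\le e^T\theta_0)\xrightarrow{\ d\ }\mathrm{Unif}(0,1),
\]
with $\theta^*$ in place of $\theta$ under Theorem~\ref{thm:adj}.
\end{cor}

Both theorems follow from an approximate version of the claim in Section~\ref{sec:match}. Under $\pr^*$, let $q(y)$ be the density of $Y$ and $q(u\mid y)$ the conditional density of $U$.

\begin{lemma}\label{lem}
Assume Conditions~\ref{c:sum}--\ref{c:tol} with $j\in\{1,2\}$. With probability tending to one, \eqref{eq:joint} has a finite positive integral. Moreover,
\begin{enumerate}
\item[(a)] $\Delta_n:=E^*\int\br{u}^j\,|q(u\mid Y)-\psi(u)|\,du=o_p(1)$;
\item[(b)] $\omega_n:=\int\min\{q(y),q(-y)\}\,dy$ satisfies $1/\omega_n=O_p(1)$;
\item[(c)] $E^*|Y|^2=O_p(a_n^2\veps_n^2)$.
\end{enumerate}
\end{lemma}

Part (a) says that $Y$ is almost useless for predicting $U$, so the regression of $U$ on $Y$ is small in mean square. Part (b) says that accepted summaries fall on both sides of $\sobs$, so this regression is also small at $Y=0$.

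\section{Examples}\label{sec:ex}

In each example $\theta_0=0$, $\cP=\R^p$, $d=p$, $a_n=n^{1/2}$ and $S_n\sim N\{\mu(\theta),a_n^{-2}I_p\}$. Conditions~2--10 of \cite{TLX} hold in all of them.

\subsection{Existence of moments}

Let $p=1$ and $\mu=\arctan$, with a standard Cauchy proposal and a Gaussian kernel. For fixed $n$ and fixed data, the acceptance probability is bounded below in $\theta$. The accepted draws therefore have Cauchy tails, and $E^*\theta$ does not exist. So Condition~\ref{c:mom} cannot be omitted.

\subsection{Smoothness of the limiting summary}\label{ex:smooth}

Let $p=1$ and $1<\gamma\le2$. Let $\mu$ be the inverse of $y\mapsto y+y_+^\gamma$, where $y_+=\max(y,0)$; it is continuously differentiable. Take $r_n=\phi$ and $K=1_{[-1,1]}$, and let $\veps_n\to0$ with $a_n\veps_n^\gamma\to\infty$.

Under the proposal, $\mu(\theta)$ has a bounded, continuous, positive density $\tilde r$. The accepted variables $v=(s-\sobs)/\veps_n$ and $w=a_n\{s-\mu(\theta)\}$ have density proportional to $K(v)\phi(w)\tilde r(\sobs+\veps_nv-w/a_n)$, so their law tends in total variation to $\mathrm{Unif}(-1,1)\otimes N(0,1)$. Hence $\theta=\veps_nv+\veps_n^\gamma v_+^\gamma+O_p(a_n^{-1})$, where the order now includes the simulation. The adjusted variable thus satisfies
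\[
V/(a_n\veps_n^\gamma)=v_+^\gamma-L_n(v)+o_p(1)
\]
for some data-dependent affine function $L_n$. Since $v_+^\gamma$ is not a limit in measure of affine functions on $[-1,1]$, $V$ is not tight and \eqref{eq:limits} fails. If $\gamma<5/3$, this happens for some $\veps_n=o(a_n^{-3/5})$. The case $\gamma=2$ shows that the exponent $1/2$ in Theorem~\ref{thm:adj} is sharp.

\subsection{A proposal with mass at the edge of the kernel}

Let $p=2$ and $\mu(\theta)=\theta$, and let $K$ be the indicator of the unit disc. Put $\ell=a_n^{1/10}$, $h=\ell^3$ and $\veps_n=h/a_n=a_n^{-7/10}$. With probability $1/2$, propose $a_n\theta\sim N(0,\ell^2I_2)$. Otherwise propose $a_n(\theta-\sobs)=(h+\xi)e$, where $e$ is uniform on the unit circle and $\xi$ is independent of $e$, with a fixed smooth density supported in $[0,\eta]$. On the scale of $a_n\theta$, this ring has density and gradient $O(\ell^{-3})$. The assumptions of \cite{TLX} on $r_n$ therefore hold with $\tau_n=a_n/\ell$.

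Before acceptance, $U=a_n(\theta-s)$ is standard normal and independent of $\theta$. Gaussian proposals are accepted with probability tending to one, and for them $Y/h\to0$. Ring proposals are accepted in the limit exactly when $e^TU>\xi$, and for them $Y/h\to e$. Let $m$ and $\sigma^2$ be the mean and variance of $e^TU$ given $e^TU>\xi$. For small $\eta$ we have $\sigma^2<1$, since the half-normal variance is $1-2/\pi$.

The adjusted $V$ is the least squares residual of $U$ on $Y$, so $E^*|V|^2\le E^*|U-mY/h|^2$. By dominated convergence, the right side tends to an average of $2$ and $1+\sigma^2$ with positive weights. This limit is less than $2$, so by Fatou's lemma $V$ cannot converge to $N(0,I_2)$. So Condition~\ref{c:tol}(ii) cannot be omitted.

\subsection{Matching over all Borel sets}\label{ex:borel}

Let $p=1$, $\mu(\theta)=\theta$, $K=\phi$ and $r_n(\theta)=\phi(\theta-m_n)$. The mean of the draws is $(\sobs+\sigma_n^2m_n)/(1+\sigma_n^2)$, where $\sigma_n^2=a_n^{-2}+\veps_n^2$ without adjustment and $\sigma_n^2=a_n^{-2}$ with it. Choose $m_n\in[0,1)$ so that $\sobs/\sigma_n^2+m_n$ is an integer. Then $W$ lies in a non-random countable set, while $V$ has a density. The supremum in \eqref{eq:match} over all Borel sets equals one for every $n$.

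\section{Discussion}\label{sec:disc}

In the earlier proofs, the error of the normal approximation enters through moments of $a_n(\theta-\theta_0)$, which can be of order $a_n\veps_n$. This is why an error of $o(a_n^{-2/5})$ is paired there with a tolerance of $o(a_n^{-3/5})$. Here it enters only through moments of $U$, which is of order one, so any vanishing error is enough. The restriction that remains in Condition~\ref{c:tol}(i) comes from the curvature of $\mu$.

Like the theorems of \cite{TLX}, our results concern the exact law \eqref{eq:joint} and do not address Monte Carlo error. Conditions~\ref{c:mom} and~\ref{c:tol}(ii) cannot be deleted, but we do not claim that they are the weakest possible.

\appendix

\section{Lemma \ref{lem}}

\subsection{Notation}

The matrix $A^{-1/2}D\cI^{-1/2}$ has orthonormal columns. Fixed invertible affine changes of $\theta$ and $s$ preserve the conditions and the assertions, so we may assume that
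\[
\theta_0=0,\qquad \mu(0)=0,\qquad A=I_d,\qquad Dt=(t,0).
\]
Then $\psi=\phi$, and $\beta_0x=x_1$ for $x=(x_1,x_2)\in\R^p\times\R^{d-p}$. If $d=p$, omit $x_2$. Put
\[
t=a_n\theta,\quad x=a_ns,\quad x^o=a_n\sobs,\quad h=a_n\veps_n,\quad h_-=\min(h,1),\quad h_+=\max(h,1),
\]
and regard the following as functions of $(t,x)$:
\[
u=t-x_1,\qquad v=(x-x^o)/h,\qquad w=x-a_n\mu(\theta),\qquad z=x-Dt=(-u,x_2).
\]
For an accepted pair, $U=u$ and $Y=hv$. All estimates below are for large $n$.

Fix $\delta>0$ so that the ball $|\theta|\le2\delta$ lies in $\cP_0$ and $|\mu(\theta)-D\theta|\le|\theta|/2$ on it. Let $R(t)=z-w=a_n\mu(t/a_n)-Dt$. Condition~\ref{c:tol}(i) gives $h_+=o(a_n^{1/2})$ and
\begin{equation}\label{eq:R}
|R(t)|\le o(1)\br{t/h_+}^2\qquad\text{uniformly in }|t|\le2\delta a_n .
\end{equation}
Indeed, under its first alternative $h_+$ is bounded, $|R(t)|\le|t|/2$, and $R\to0$ uniformly on bounded sets. Under its second, $|R(t)|\le Ca_n(h_+/a_n)^\gamma|t/h_+|^\gamma$ and $a_n(h_+/a_n)^\gamma\to0$.

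By Condition~\ref{c:sum}(iii), $x^o=O_p(1)$. It therefore suffices to work on events $\Omega_n$ on which $|x^o|$ and the $O_p(1)$ terms in the conditions are bounded by a fixed constant, and the $o_p(1)$ term in Condition~\ref{c:tol}(ii), if used, by a fixed null sequence. Constants may depend on these bounds.

Let $\chi:\R^p\to[0,1]$ be Lipschitz, equal to $1$ for $|\theta|\le\delta$ and to $0$ for $|\theta|\ge2\delta$, and put
\[
\rho(t)=\chi(\theta)\,r_n(\theta)/r_n(0).
\]
By Condition~\ref{c:prop}, $\rho(0)=1$, $\rho\le C$, and $\rho$ is Lipschitz with constant $\lambda=C(1+\tau_n)/a_n\to0$. Splitting the sequence of $n$ if necessary, we may assume that one of two cases holds.
\begin{itemize}
\item[] \emph{Case I:} $\tau_n\veps_n=O(1)$. Put $b=h_+$.
\item[] \emph{Case II:} $\tau_n\veps_n\ge1$ and the second alternative of Condition~\ref{c:tol}(ii) holds. Put $b=a_n/\tau_n$.
\end{itemize}
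In both cases
\begin{equation}\label{eq:b}
1\le b\le h_+,\qquad \lambda b\le C,\qquad \int\rho(t)\br{t/h_+}^{-p-1}dt\le Cb^p .
\end{equation}
The last bound uses $\rho\le C$ in Case I, and $\int\rho\le a_n^p/r_n(0)\le Cb^p$ in Case II. Put $Z=h_-^db^p$, which will be the order of the normalizing constant.

\subsection{A kernel inequality}

Let $\bar K(v)=\br{v}^2K(v)$. Any $m\in\R^d$ can be written as $m=x^o+hv-(x-m)$, so
\begin{equation}\label{eq:tri}
\br{m/h_+}\le C\br{v}\br{x-m}.
\end{equation}
Consequently, for every $k\ge0$,
\begin{equation}\label{eq:ker}
\int\bar K(v)\br{x-m}^{-k-d-1}dx
\le C_k\br{m/h_+}^{-k}\int\br{v}^{-d-1}\br{x-m}^{-d-1}dx
\le C_kh_-^d\br{m/h_+}^{-k}.
\end{equation}
For the last step, drop either factor of the integrand. Taking $m=Dt$ and using $|u|\le|z|$ gives
\begin{equation}\label{eq:gauss}
\int\br{u}^3\bar K(v)\phi(z)\,dx\le Ch_-^d\br{t/h_+}^{-p-2}.
\end{equation}

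\subsection{Proof of the lemma}

Write $\|F\|=\iint\br{u}^j\bar K(v)|F(t,x)|\,dx\,dt$, and consider
\[
F_0=\frac{r_n(\theta)}{r_n(0)}\,g_n(w\mid\theta),\qquad
F_1=\rho(t)\,g_n(w\mid\theta),\qquad
F_2=\rho(t)\,\phi(z),\qquad
F_3=\rho(x_1)\,\phi(z),
\]
where $F_0=F_1=0$ for $\theta\notin\cP$. The accepted pair $(t,x)$ has density proportional to $K(v)F_0$, while $K(v)F_3$ is $\phi(u)$ times a function of $x$. By \eqref{eq:b} and \eqref{eq:gauss}, $\|F_2\|\le CZ$. We show that each of the three replacements has an error negligible relative to $Z$.

\medskip
\noindent\emph{Step 1: $\|F_0-F_1\|=o_p(Z)$.}
The difference vanishes unless $|\theta|>\delta$, and then $|\mu(\theta)|\ge c\br{\mu(\theta)}$ by Condition~\ref{c:sum}(i). For such $\theta$, \eqref{eq:tri} with $m=a_n\mu(\theta)$ gives $a_n^{1/2}\br{\mu(\theta)}\le C\br{v}\br{w}$. Also $\br{u}\le Ca_n\br{\theta}\br{v}$. Thus on $\Omega_n$, for any $k\ge k_0$, the integrand of $\|F_0-F_1\|$ is at most
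\[
C_ka_n^{j-k/2}\,\Big[\br{\theta}^j\br{\mu(\theta)}^{-k}\pi_n(\theta)\Big]\,
\Big[\br{v}^{j+k}\bar K(v)\Big]\,\Big[\br{w}^kg_n(w\mid\theta)\Big].
\]
Only the middle bracket depends on the data. It is a bounded integrable function of $v=(x-x^o)/h$, and $x^o$ has the bounded density $g_n(\cdot\mid0)$. Its expectation is therefore at most $C_kh_-^d$ for every $x$. Integrating over $x$ by Condition~\ref{c:sum}(iii), and then over $t=a_n\theta$ by Condition~\ref{c:mom}, we get
\[
E\big(\|F_0-F_1\|\,1_{\Omega_n}\big)\le C_kh_-^d\,a_n^{j+p+k_0-k/2}.
\]
This is $o(Z)$ when $k$ is large, and Markov's inequality completes the step.

\medskip
\noindent\emph{Step 2: $\|F_1-F_2\|=o(Z)$.}
By \eqref{eq:b}, it is enough to show that, uniformly in $|t|\le2\delta a_n$,
\begin{equation}\label{eq:J}
J(t):=\int\br{u}^2\bar K(v)\,|g_n(w\mid\theta)-\phi(z)|\,dx\le o(h_-^d)\br{t/h_+}^{-p-1}.
\end{equation}
By \eqref{eq:R}, $\br{u}\le\br{z}\le C\br{w}\br{t/h_+}^2$. Bound the $g_n$ term by Condition~\ref{c:sum}(iii) and \eqref{eq:ker}, with $k=p+6$ and $m=a_n\mu(\theta)$, noting that $|m|\ge|t|/2$. Bound the $\phi$ term by \eqref{eq:gauss}. The result is
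\[
J(t)\le Ch_-^d\br{t/h_+}^{-p-2}.
\]
For $|t|>Mh_+$, this is at most $(C/M)h_-^d\br{t/h_+}^{-p-1}$.

For $|t|\le Mh_+$ with $M$ fixed, $\theta\to0$ and $z-w=R(t)\to0$ uniformly. Hence $|g_n(w\mid\theta)-\phi(z)|$ tends to zero uniformly by Condition~\ref{c:sum}(ii), and is at most $C\br{z}^{-d-4}$ by Condition~\ref{c:sum}(iii). It is therefore at most $o(1)\br{z}^{-d-3}$, and \eqref{eq:ker} with $k=0$ and $m=Dt$ gives $J(t)=o(h_-^d)$. Letting $n\to\infty$ and then $M\to\infty$ proves \eqref{eq:J}.

\medskip
\noindent\emph{Step 3: $\|F_2-F_3\|=o(Z)$.}
We have $|F_2-F_3|=|\rho(t)-\rho(t-u)|\,\phi(z)$. In Case I this is at most $\lambda|u|\phi(z)$, so \eqref{eq:gauss} gives $\|F_2-F_3\|\le C\lambda h_-^dh_+^p=o(Z)$.

In Case II, $h\ge b\ge1$ and $Z=b^p$. Uniformly in $|u|\le1$,
\[
\int|\rho(t)-\rho(t-u)|\,dt\le\frac{a_n^p}{r_n(0)}\Big\{\int|r_n(\theta)-r_n(\theta-u/a_n)|\,d\theta+\frac{C}{a_n}\Big\}=o(Z).
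\]
Splitting a longer shift into steps of length at most one gives the bound $o(Z)\br{u}$ for all $u$. Now bound $\bar K$ by a constant, and integrate first over $t$ with $z$ fixed and then over $z$.

\medskip
\noindent\emph{Step 4: normalization.}
We have $K(v)F_3=\phi(u)\nu(x)$, where $\nu(x)=K(v)\rho(x_1)\phi(x_2)$. For a small constant $\eta>0$, let
\[
B=\{x:\ |x_1-x_1^o|\le\eta h_-b,\ \ |x_2-x_2^o|\le\eta h_-\}.
\]
This set is symmetric about $x^o$, and its volume is a constant multiple of $Z$. On $B$, by \eqref{eq:b} and $h_-h_+=h$,
\[
|v|\le2\eta,\qquad |x_2|\le C,\qquad \rho(x_1)\ge1-\lambda(|x^o|+\eta b)\ge1/2 .
\]
So $\nu\ge c$ on $B$, by Condition~\ref{c:ker}. The map $(t,x)\mapsto(u,x)$ preserves volume, so $N=\int\nu$ satisfies $cZ\le N\le\|F_3\|\le CZ$.

By Steps 1--3, $\|F_0-F_3\|=o_p(N)$. Hence $\iint K(v)F_0=N\{1+o_p(1)\}$ and $\|F_0\|=O_p(N)$. This proves the first assertion of the lemma. It also gives $E^*\br{v}^2=O_p(1)$, which is (c). Dividing by the normalizing constants, and writing $\bar\nu(y)=\nu(x^o+y)/N$, we obtain
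\[
\iint\br{u}^j\,\big|q(u\mid y)q(y)-\phi(u)\bar\nu(y)\big|\,du\,dy=o_p(1).
\]
Integrating out $u$ shows that $\int|q(y)-\bar\nu(y)|\,dy=o_p(1)$. We may therefore replace $\bar\nu(y)$ by $q(y)$ in the display, which gives (a). Finally, $\bar\nu\ge c/Z$ on the symmetric set $B-x^o$, so $\int\min\{\bar\nu(y),\bar\nu(-y)\}\,dy\ge c$. The same replacement gives (b). \qed

\section{Theorems \ref{thm:raw} and \ref{thm:adj}}

By Condition~\ref{c:sum}(ii) and Scheff\'e's lemma, the law of $T_n$ tends to $N(0,\beta_0A\beta_0^T)=\Psi$ in total variation. Shifting $\Psi$ by a vector $m$ moves it by at most $C|m|$ in total variation. Conditioning on $Y$ therefore gives, for any measurable function $L$,
\[
\sup_{B}\big|\pr^*\{U-L(Y)\in B\}-\Psi(B)\big|\le\Delta_n+C\,E^*|L(Y)|.
\]
So \eqref{eq:limits} follows once we show that $V=U-L(Y)$ with $E^*|L(Y)|=o_p(1)$, and that $W=T_n+o_p(1)$.

\begin{proof}[Proof of Theorem \ref{thm:raw}]
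Condition~\ref{c:tol} holds automatically, so Lemma~\ref{lem} applies with $j=1$. By \eqref{eq:split},
\[
V=U-\{E^*U-\beta_0(Y-E^*Y)\},\qquad W=T_n+\beta_0E^*Y+E^*U .
\]
Here $|E^*U|\le\Delta_n=o_p(1)$ by (a), and $E^*|Y|=O_p(a_n\veps_n)=o_p(1)$ by (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adj}]
By (a) with $j=2$ and by (c), $U$ and $Y$ have finite second moments with probability tending to one. Let $L(Y)$ be the least squares affine predictor of $U$ from $Y$ under $\pr^*$; it is unique because $Y$ has a density. By \eqref{eq:split}, the least squares predictor of $a_n(\theta-\theta_0)$ is $T_n+\beta_0Y+L(Y)$. The adjusted draw is the intercept plus the residual, and the residual has mean zero. Hence
\[
V=U-L(Y),\qquad W=T_n+L(0).
\]
Since $\psi$ has mean zero and $\int|q(u\mid y)-\psi(u)|\,du\le2$, the Cauchy--Schwarz inequality gives
\[
|E^*(U\mid Y=y)|^2=\Big|\int u\{q(u\mid y)-\psi(u)\}\,du\Big|^2\le2\int|u|^2\,|q(u\mid y)-\psi(u)|\,du .
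\]
Now $L(Y)$ is the orthogonal projection of $E^*(U\mid Y)$ onto the affine functions of $Y$, so
\[
E^*|L(Y)|^2\le E^*|E^*(U\mid Y)|^2\le2\Delta_n=o_p(1).
\]
Because $L$ is affine, $|L(0)|^2\le\{|L(y)|^2+|L(-y)|^2\}/2$. Multiplying by $\min\{q(y),q(-y)\}$ and integrating gives
\[
\omega_n|L(0)|^2\le E^*|L(Y)|^2 .
\]
By (b), $L(0)=o_p(1)$.
\end{proof}

\section{Corollary \ref{cor:cd}}

\begin{proof}
If probability measures on $\R^p$ converge weakly to an absolutely continuous law, then the convergence is uniform over convex Borel sets \cite[Theorem~4.2]{Rao}. With \eqref{eq:limits}, this gives \eqref{eq:match} for convex sets. The assertion about $T_n$ holds because its law tends to $\Psi$ in total variation.

Finally, let $\sigma^2=e^T\cI^{-1}e$ and let $\Phi$ be the standard normal distribution function. The probability in the corollary equals $\pr^*(e^TV\le-e^TW)$. By the first limit in \eqref{eq:limits}, this is $\Phi(-e^TW/\sigma)+o_p(1)$. By the second, it converges in distribution to $\mathrm{Unif}(0,1)$.
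\end{proof}

\end{document}
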